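# Order Barriers for Bounded-Size Conic Models of Two-Stage Robust Quadratic Optimization, with an Application to Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuryatnikova, Ghaddar and Molzahn treat two-stage robust quadratic problems with equalities by linearizing the implicit decision rule and applying the S-lemma. On an uncertainty ellipsoid of radius $r$, one linearization leaves a constraint error of order $r^2$. We determine how far this order can be raised by conic models of the robust feasible set whose size stays bounded as $r\to0$. We consider problems with $n$ uncertain parameters, a smooth decision rule, and constraints that are affine in the controls once the states are eliminated. For $n\ge4$, the best worst-case order is exactly one for linear models, two for second-order cone models and three for semidefinite models. For semidefinite models it is exactly four if $n\in\{2,3\}$, and it is unbounded if $n=1$. The key result is that the cubics nonnegative on the $n$-dimensional ball have a semidefinite representation if and only if $n\le3$. We also construct a star network on which robust AC optimal power flow is convex and the third-order barrier holds.

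## 1 Introduction

In two-stage robust optimization, control variables are fixed before the uncertain data are known, and state variables are determined afterwards. In power, gas and water networks the states solve a system of nonlinear equations. The decision rule is then implicit, and the set of robustly feasible controls usually has to be approximated.

Kuryatnikova, Ghaddar and Molzahn [16] replace the rule by its first-order Taylor approximation, keep the quadratic inequalities, and eliminate the ellipsoidal uncertainty with the S-lemma. For $n$ uncertain parameters, each inequality becomes a linear matrix inequality (LMI) of order $n+1$. Their Corollary 2(b) shows that a single linearization meets any given tolerance when the ellipsoid is small enough. This is the version that they implement for AC optimal power flow (ACOPF).

For an ellipsoid of radius $r$, the error of this scheme is of order $r^2$. One could try higher-order rules, stronger certificates, auxiliary variables or a fixed number of pieces. We ask which order any such model can reach if its size does not grow as $r\to0$.

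### 1.1 Contribution

**The optimal order of accuracy.** Suppose that the decision rule is smooth and that the constraints are affine in the controls after the states are eliminated. Theorem 3 gives the largest $q$ such that every such problem has bounded-size models with error $O(r^q)$.

| Model | $n=1$ | $n=2,3$ | $n\ge4$ |
|---|---|---|---|
| Linear | 2 | 1 | 1 |
| Second-order cone | 4 | 2 | 2 |
| Semidefinite | every $q$ | 4 | 3 |

For each finite entry, one explicit instance rules out error $o(r^q)$. Thus, for $n\ge4$, the scheme of [16] can be improved by exactly one order. The gain needs LMIs of order $n+1$, which the scheme already uses, and larger LMIs give nothing more.

**The range of validity of a cubic S-lemma.** For $n\le3$, nonnegativity of a cubic on an ellipsoid is equivalent to one Hermitian LMI of order 8 (Theorem 1). For $n\ge4$, it has no semidefinite representation of any size (Theorem 2 and Corollary 1).

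**A barrier for ACOPF.** Theorem 4 gives a star network with 34 uncertain factors whose robust feasible set is convex but has no bounded-size semidefinite models with error $o(r^3)$.

The lower bounds need no complexity assumptions. They concern conic descriptions of the feasible set and finite unions of such descriptions. They do not cover models with nonconvex equalities.

### 1.2 Existing approximations and lower bounds

First-order approximations of robust nonlinear constraints appear in [5]. Second-order approximations with a trust-region subproblem appear in [17]. The attainability of orders two and three is therefore known in substance. Our contribution is the matching limits and the additional order for $n=2,3$.

Scheiderer [22] showed that the polynomials of degree at most $d$ that are nonnegative on a full-dimensional semialgebraic set have no semidefinite representation if $n\ge3$ and $d\ge4$, or if $n=2$ and $d\ge6$. We use his method of local sums of squares, in the analytic form given by Fawzi [8]. Our use of fractional powers is close to that of Bodirsky, Kummer and Thom [3].

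Hildebrand [13] gave a semidefinite representation of the cubics nonnegative on the two-dimensional sphere. A dual form of this fact is known for symmetric states of three qubits [6]. We extend it to the solid ball and show that it fails in the next dimension. To our knowledge, this threshold was not known.

The obstruction for small LMIs is due to Fawzi [7] and Averkov [1]. The size lower bounds of [10, 15, 18, 20] grow with the dimension. They do not exclude bounded size for a fixed instance, which is our setting.

Section 2 formulates the problem, and Section 3 passes from models to factorizations. Section 4 treats polynomial constraints on a ball. Section 5 determines the optimal orders, Section 6 treats ACOPF, and Section 7 concludes.

## 2 Problem formulation and general framework

We write $\mathbb B^n$ for the closed unit ball in $\mathbb R^n$, $S^{n-1}$ for its boundary, and $\langle A,B\rangle$ for the trace inner product. Let $P_{n,d}$ be the cone of polynomials of degree at most $d$ that are nonnegative on $\mathbb B^n$. Let $P^\circ_{n,d}$ consist of its elements with all coefficients in $[-\frac12,\frac12]$. After an affine change of variables, the uncertainty ellipsoid is $r\mathbb B^n$.

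**Problem 1 (Two-stage robust constraints).** Given quadratic maps $L$ and $G$, describe the controls $y\in S_y$ such that for every $\zeta\in r\mathbb B^n$ there is a state $x\in S_x$ with
$$L(y,\zeta,x)=0,\qquad G_i(y,\zeta,x)\ge0\quad\text{for all } i.$$

**Assumption 1.**

(a) $S_y$ is a polytope and $S_x$ is compact. For $y\in S_y$ and small $\zeta$, the equalities have a unique solution $\xi(y,\zeta)$ in $S_x$. It lies in the interior of $S_x$, and the Jacobian $J_x$ of $L$ is nonsingular there. In particular, $\xi$ is smooth.

(b) The *reduced constraints* $g_i(y,\zeta):=G_i(y,\zeta,\xi(y,\zeta))$ are affine in $y$.

*Part (b) makes the nominal feasible set a polytope and the robust feasible set convex. Any difficulty is then caused by the uncertainty.*

For $s\in\mathbb R$, define
$$F_r(s)=\{y\in S_y:\ g_i(y,\zeta)\ge s\text{ for all } i\text{ and all }\zeta\in r\mathbb B^n\}.$$

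**Definition 1.** A *model* is a finite union $M$ of sets
$$\{y:\ \exists\lambda\ \text{ such that }\ \mathcal E(y,\lambda)=0,\ \ \mathcal L_1(y,\lambda)\succeq0,\dots,\mathcal L_k(y,\lambda)\succeq0\},$$
where all maps are affine and the $\mathcal L_j$ take real symmetric values. Its *size* is the number of sets plus the sum of the orders of all LMIs. Its *block order* is the largest order of an LMI. It has *tolerance* $\delta$ if
$$F_r(\delta)\subseteq M\subseteq F_r(-\delta).$$

The two inclusions correspond to the guarantees in [16, Theorem 2(c) and (a)]. Block order one gives linear programming, and block order two gives second-order cone programming. The coefficients may depend on $r$ in any way. Unions allow for a partition of $S_y$, as in [16, Algorithm 1].

Our lower bounds use the following instance.

**Problem 2 (Monomial instance of degree $d$).** The states are $x_\alpha\in[-2,2]$ for multi-indices $1\le|\alpha|\le d$, and we put $x_0=1$. For each such $\alpha$, choose $j$ with $\alpha_j>0$ and impose $x_\alpha=\zeta_jx_{\alpha-e_j}$. The controls are $y_\alpha\in[-1,1]$ for $|\alpha|\le d$. The only inequality is $\sum_\alpha y_\alpha x_\alpha\ge0$.

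Here $J_x$ is unit triangular, $\xi_\alpha=\zeta^\alpha$, and $g(y,\zeta)=\sum_\alpha y_\alpha\zeta^\alpha$. Assumption 1 holds for $r\le1$. If $d\ge2$, linearization at $\zeta=0$ accepts the control with $g=-\zeta_1^2$. So the tolerance of the one-piece scheme of [16] is at least $r^2$.

## 3 Factorizations of conic models

A *cone of type $(N,b)$* is a product of positive semidefinite cones whose orders are at most $b$ and sum to at most $N$. The three tools in this section are versions of known results. The first is the factorization theorem of [11].

**Proposition 1.** Let $M$ be a model of size at most $N$ and block order at most $b$. There are maps $A,B$ into a cone of type $(N,b)$ such that $\ell(y)=\langle A(y),B(\ell)\rangle$ for every $y\in M$ and every affine function $\ell$ that is nonnegative on $M$.

*Proof.* Consider one nonempty member of the union. Restrict $(y,\lambda)$ to the affine hull of the feasible points, and compress each $\mathcal L_j$ to its range at a relative interior point. The system is then strictly feasible. Conic duality gives
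$$\ell(y)=\sum_j\langle\mathcal L_j(y,\lambda),B_j\rangle+b_0,\qquad B_j\succeq0,\quad b_0\ge0.$$
Choose one feasible $\lambda$ for each $y$. For a union, take the product of the cones and let $A(y)$ vanish outside the blocks of one member containing $y$. ∎

Let $X\subseteq\mathbb B^n$ be semialgebraic. We say that $P_{n,d}$ *factors on $X$ with block order $b$* if there are maps $A,B$ into a cone of some type $(N,b)$, with $B$ semialgebraic, such that
$$p(u)=\langle A(p),B(u)\rangle\qquad\text{for all }p\in P_{n,d},\ u\in X.\tag{1}$$
The second tool combines rescaling with semicontinuity of the semidefinite rank [4, 9].

**Proposition 2.** Fix $N$ and $b$. Suppose that for every $\varepsilon>0$ there are maps $A,B$ into a cone of type $(N,b)$ with
$$|\langle A(p),B(u)\rangle-p(u)|\le\varepsilon\qquad\text{on } P^\circ_{n,d}\times X.$$
Then $P_{n,d}$ factors on $X$ with block order $b$.

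*Proof.* Along a sequence $\varepsilon\to0$, the cone $\mathcal K$ is the same. The contribution of each block to $\langle A,B\rangle$ lies in a fixed interval $[0,K]$.

We first normalize each block. Compress it alternately to the span of the ranges of the $A(p)$ and to that of the $B(u)$, until both families span the remaining space. Inner products do not change. A finite sum of the $A(p)$ is now positive definite, so the $B(u)$ are bounded.

Let $\bar B$ maximize the determinant on the closed convex hull of the $B(u)$. Apply a congruence to the $B(u)$, and the dual congruence to the $A(p)$, so that $\bar B=I$. First-order optimality gives $\operatorname{tr}B(u)\le b$, and $\operatorname{tr}A(p)=\langle A(p),\bar B\rangle\le K$. Pad the block with zeros to its original order.

All maps now take values in one compact set. By Tychonoff's theorem they have a pointwise cluster point. It satisfies (1) on $P^\circ_{n,d}$, and scaling extends it to $P_{n,d}$.

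Finally, choose $p_1,\dots,p_k$ such that the pairs $(p_j,A(p_j))$ span all pairs $(p,A(p))$. The conditions $B\in\mathcal K$ and $\langle A(p_j),B\rangle=p_j(u)$, $j\le k$, are semialgebraic in $(u,B)$ and solvable for each $u\in X$. Take a semialgebraic selection [2]. It satisfies (1) by linearity. ∎

The third tool is the obstruction of Fawzi and Averkov [1, 7].

**Proposition 3.** $P_{n,d}$ does not factor on $\mathbb B^n$ with block order $b$ in the following cases:

(a) $n=1$ and $d=2b$;

(b) $n\ge2$, $d=1$ and $b=1$;

(c) $n\ge2$, $d=2$ and $b=n$.

*Proof.* In each case there is an infinite set $Z\subseteq\mathbb B^n$ such that every $b$-element subset $T$ is the zero set in $Z$ of some $p_T\in P_{n,d}$.

- In (a), take $Z=[-1,1]$ and $p_T=\prod_{t\in T}(u-t)^2$.
- In (b), take $Z=S^{n-1}$ and $p_{\{t\}}=1-t\cdot u$.
- In (c), take an arc of the curve $(s,s^2,\dots,s^n)$ and squares of affine functions.

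Suppose that (1) holds. Fix a block and let $R(u)$ be the range of $B(u)$ in it. Choose a subspace $W$ of least dimension that contains $R(u)$ for infinitely many $u\in Z$, and discard the other points of $Z$.

Each proper subspace of $W$ contains $R(u)$ for only finitely many $u$. We can therefore choose distinct $u_1,u_2,\dots$ such that $R(u_k)$ lies in no proper subspace of $W$ that is a sum, possibly empty, of earlier ranges. Since $\dim W\le b$, any $b$ of these ranges sum to $W$. Replace $Z$ by this sequence and repeat for the other blocks.

Take a $b$-element subset $T$ of the final set $Z$. Since $p_T$ vanishes on $T$, each block of $A(p_T)$ annihilates the corresponding $W$. Hence $p_T$ vanishes on all of $Z$, a contradiction. ∎

## 4 Polynomial inequality constraints under uncertainty

The S-lemma eliminates the uncertainty from a quadratic constraint on a ball. We now determine when this is possible in higher degree.

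### 4.1 Eliminating the uncertainty from cubic constraints

For $u\in\mathbb R^3$, let $\tilde u=(1,u_1,u_2,u_3)^\top$ and
$$\rho(u)=\begin{bmatrix}1+u_3&u_1-\mathrm iu_2\\u_1+\mathrm iu_2&1-u_3\end{bmatrix}.$$
Then $\rho(u)\succeq0$ exactly on $\mathbb B^3$, and $\rho(u)\rho(-u)=(1-\|u\|^2)I$.

We use the following result of Woronowicz and the Horodeckis [14, 23]. If a Hermitian matrix on $\mathbb C^2\otimes\mathbb C^3$ and its partial transpose are both positive semidefinite, then it is a sum of matrices $(\phi\otimes\chi)(\phi\otimes\chi)^*$.

**Theorem 1 (Cubic S-lemma in three variables).** A polynomial $p$ of degree at most three is nonnegative on $\mathbb B^3$ if and only if
$$p(u)=\operatorname{tr}\big(Y\,(\rho(u)\otimes\tilde u\tilde u^\top)\big)\tag{2}$$
for some Hermitian $8\times8$ matrix $Y\succeq0$.

*Proof.* Let $\mathcal C$ be the cone of polynomials (2). It consists of the sums of terms $\ell(u)^*\rho(u)\ell(u)$ with $\ell:\mathbb R^3\to\mathbb C^2$ affine. Hence $\mathcal C\subseteq P_{3,3}$. Since $\rho\succ0$ inside the ball, no nonzero $Y\succeq0$ represents the zero polynomial, so $\mathcal C$ is closed. We prove the reverse inclusion in three steps. The first recovers the known result on the sphere [6, 13].

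*Step 1: the sphere.* Points of $S^2$ are parametrized by $\rho(u)=2\psi\psi^*$ with $\psi=(\psi_0,\psi_1)\in\mathbb C^2$ a unit vector. A cubic on $S^2$ becomes a real form of bidegree $(3,3)$ in $(\psi,\bar\psi)$. We claim that, if it is nonnegative, it is a sum of terms $|f|^2$ and $|h|^2$, where $f$ has bidegree $(3,0)$ and $h$ has bidegree $(2,1)$.

These sums form a closed cone. Let $\Lambda$ be a linear functional that is nonnegative on it. Extend $\Lambda$ complex-linearly and apply it entrywise to obtain $Z=\Lambda((\psi\psi^*)^{\otimes3})$. This is a matrix on $\mathbb C^2\otimes\operatorname{Sym}^2\mathbb C^2$ with range in $\operatorname{Sym}^3\mathbb C^2$.

The inequalities $\Lambda(|f|^2)\ge0$ and $\Lambda(|h|^2)\ge0$ say that $Z$ and its partial transpose are positive semidefinite. So $Z$ is a sum of matrices $(\phi\otimes\chi)(\phi\otimes\chi)^*$. Each $\phi\otimes\chi$ lies in the range of $Z$. It is therefore symmetric, and hence a multiple of $\phi^{\otimes3}$. Thus $\Lambda$ is a nonnegative combination of point evaluations, and the claim follows by separation.

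*Step 2: the terms $|f|^2$ are redundant.* We have
$$|\psi_0^3+\psi_1^3|^2=|\psi_0^2\bar\psi_1+\bar\psi_0\psi_1^2|^2+(|\psi_0|^2-|\psi_1|^2)^2(|\psi_0|^2+|\psi_1|^2).$$
The right side is a sum of three terms $|h|^2$. Sums of such terms form a closed cone that is invariant under $GL_2(\mathbb C)$, and the orbit of $\psi_0^3+\psi_1^3$ is dense among binary cubics. So every $|f|^2$ is such a sum.

Each $h$ can be written as $\ell(u)^*\psi$ with $\ell$ affine, and then $2|h|^2=\ell^*\rho\,\ell$. Hence every cubic nonnegative on $S^2$ agrees on $S^2$ with an element of $\mathcal C$.

*Step 3: the ball.* Since $\mathcal C$ is closed, we may assume $p>0$ on $\mathbb B^3$. The ratio $p(u)/(1-\|u\|^2)$ attains its minimum $\mu>0$ at an interior point $u_0$. The polynomial $p_0=p-\mu(1-\|u\|^2)$ is nonnegative on the ball, and both $p_0$ and its gradient vanish at $u_0$.

By Step 2, $p_0=\sum_k\ell_k^*\rho\,\ell_k$ on $S^2$. Replace $\ell_k(u)$ by
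$$\ell_k(u)-\rho(-u)\rho(-u_0)^{-1}\ell_k(u_0).$$
This does not change the sum on $S^2$, where $\rho(u)\rho(-u)=0$, and it makes every $\ell_k$ vanish at $u_0$.

The difference $p_0-\sum_k\ell_k^*\rho\,\ell_k$ has degree at most three and vanishes on $S^2$. It therefore equals $(1-\|u\|^2)a(u)$ with $a$ affine. Its value and gradient vanish at $u_0$, so $a=0$ and $p_0\in\mathcal C$. Finally,
$$1-\|u\|^2=\tfrac12\operatorname{tr}\big(\rho(-u)\rho(u)\rho(-u)\big)\in\mathcal C,$$
and so $p\in\mathcal C$. ∎

Taking $p$ independent of $u_3$ covers the disc. A Hermitian LMI of order 8 is equivalent to a real LMI of order 16.

### 4.2 Constraints from which the uncertainty cannot be eliminated

The next lemma is a form of Scheiderer's local argument [22].

**Lemma 1.** Let $U$ be a finite-dimensional space of analytic functions on a ball around $0\in\mathbb R^k$, and let $W\subset\mathbb R^k$ be a closed ball. Suppose that $\varphi_\varepsilon$ is a sum of squares of elements of $U$ for each small $\varepsilon>0$. If $\varphi_\varepsilon(\varepsilon z)$ converges uniformly on $W$ to a polynomial $\varphi(z)$ as $\varepsilon\to0$, then $\varphi$ is a sum of squares of polynomials.

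*Proof.* Choose a basis $(e_i)$ of $U$ adapted to the filtration by order of vanishing at $0$. Its lowest-order Taylor forms $\bar e_i$, of degrees $d_i$, are linearly independent. The functions $e_i^\varepsilon(z)=\varepsilon^{-d_i}e_i(\varepsilon z)$ converge to $\bar e_i$ uniformly on $W$.

Write $\varphi_\varepsilon(\varepsilon z)=\sum_{i,j}Y^\varepsilon_{ij}e_i^\varepsilon(z)e_j^\varepsilon(z)$ with $Y^\varepsilon\succeq0$. The Gram matrix of the $e_i^\varepsilon$ in $L^2(W)$ has a positive definite limit. Integrating over $W$ therefore shows that $Y^\varepsilon$ is bounded. A limit point $Y\succeq0$ gives $\varphi=\sum_{i,j}Y_{ij}\bar e_i\bar e_j$. ∎

A cubic that is nonnegative on all of $\mathbb R^n$ is a quadratic and hence a sum of squares. So we apply the lemma at the boundary of the ball. The construction in part (a) below hides the Motzkin polynomial in the boundary values of a cubic.

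**Theorem 2.**

(a) $P_{4,3}$ does not factor on $S^3$ with any block order.

(b) $P_{2,4}$ does not factor on $\mathbb B^2$ with any block order.

*Proof.* If (1) holds, then $p(u)=\|A(p)^{1/2}B(u)^{1/2}\|_F^2$. So on $X$, every $p\in P_{n,d}$ is a sum of squares from one finite-dimensional space of semialgebraic functions, spanned by the entries of $B^{1/2}$.

We pass to the paraboloid
$$\Pi=\{(v,t)\in\mathbb R^{n-1}\times\mathbb R:\ t\ge\|v\|^2\}.$$
The map $u=(2v,1-t)/(1+t)$ takes $\Pi$ onto the ball with one boundary point removed. The map $p\mapsto(1+t)^dp(u)$ identifies $P_{n,d}$ with the polynomials of degree at most $d$ that are nonnegative on $\Pi$. All of these are thus sums of squares from one finite-dimensional space $U$ of semialgebraic functions, on $\partial\Pi$ in case (a) and on $\Pi$ in case (b).

Put $s=t-\|v\|^2$. The substitutions
$$v\mapsto(v-v_0)/\varepsilon,\qquad s\mapsto s/\varepsilon^2\tag{3}$$
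are affine in $(v,t)$ and preserve $\Pi$.

*Part (a).* For $\lambda>0$, consider the cubic
$$F_\lambda(v,t)=\lambda^4v_3^2-2\lambda^3v_1v_2v_3+(\lambda^2-3\lambda)tv_1^2+\lambda v_1^2+t^3.$$
With $w=\lambda v_1^2$, we have
$$F_\lambda=(\lambda^2v_3-\lambda v_1v_2)^2+\lambda^2v_1^2(t-v_1^2-v_2^2)+(w^2+w+t^3-3wt).\tag{4}$$
All three terms are nonnegative on $\Pi$, the last by the inequality of arithmetic and geometric means. Let $f_\lambda(v)=F_\lambda(v,\|v\|^2)$.

A semialgebraic function is analytic on a dense open set [2]. So the elements of $U$, as functions of $v\in\mathbb R^3$, are all analytic near some point $v_0$. By (3), $f_\lambda((v-v_0)/\varepsilon)$ is a sum of squares from $U$ for every $\varepsilon>0$. Lemma 1 shows that $f_\lambda$ is a sum of squares of polynomials.

Now substitute
$$v=(\lambda^{-1/2}\alpha,\ \beta,\ \lambda^{-3/2}\alpha\beta).$$
The first term of (4) vanishes, and the second becomes $\lambda^{-2}\alpha^4\beta^2$. Moreover, $w=\alpha^2$, and $t\to\beta^2$ as $\lambda\to\infty$. We obtain sums of squares of degree at most 12 that converge coefficientwise to
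$$\alpha^4+\alpha^2+\beta^6-3\alpha^2\beta^2.$$
The sums of squares of bounded degree form a closed cone, so this limit is a sum of squares. But it is the dehomogenization at $\gamma=1$ of the Motzkin form $\alpha^4\gamma^2+\alpha^2\gamma^4+\beta^6-3\alpha^2\beta^2\gamma^2$, which is not a sum of squares. This is a contradiction.

*Part (b).* Here $v$ is a scalar. Define the quadratics
$$H_+=t(11+10v-t),\qquad H_-=36(t-1),\qquad Q=(H_+-H_-)/4.$$
On $\Pi$, we have $H_-\ge0$ if $t\ge1$, and $H_+\ge0$ if $t\le1$. Hence, for every $\lambda>0$, the quartic
$$E_\lambda=(Q-\lambda s)^2+\lambda sH_+=(Q+\lambda s)^2+\lambda sH_-$$
is nonnegative on $\Pi$. The restrictions of the three quadratics to $t=v^2$ are
$$h_+=v^2(v+1)(11-v),\quad h_-=36(v^2-1),\quad h_0=-\tfrac14(v+1)(v-2)(v-3)(v-6).$$

We use Puiseux's theorem with parameters [19]. For finitely many semialgebraic functions $e(v,s)$ on $\{s>0\}$, it gives a point $v_0$ and integers $m\ge1$, $k\ge0$ such that each $\sigma^ke(v,\sigma^m)$ extends analytically from $\sigma>0$ to a neighborhood of $(v_0,0)$. Apply it to a basis of $U$. We may take $m$ divisible by four.

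Apply (3) to $E_\lambda$ with $\lambda=\varepsilon^{2-m}$, set $s=\sigma^m$, and multiply by $(\sigma/\varepsilon)^{2k}$. The result is a sum of squares of the analytic functions just obtained. Its value at $(v_0+\varepsilon v,\varepsilon\sigma)$ converges, uniformly on bounded sets, to $\sigma^{2k}f$, where
$$f(v,\sigma)=h_0^2+\tfrac12(h_++h_-)\sigma^m+\sigma^{2m}.$$
Lemma 1, with $W\subset\{\sigma>0\}$, shows that $\sigma^{2k}f$ is a sum of squares of polynomials. Each of these polynomials is divisible by $\sigma^k$. So
$$f=\Big\|\sum_j\sigma^jc_j(v)\Big\|^2$$
for some vectors of polynomials $c_j$.

Give $\sigma$ weight $1$ and $v$ weight $m/4$. Then $f$ has weighted degree $2m$. Leading terms of squares cannot cancel, so $j\le m$ and $\deg c_j\le4(1-j/m)$ whenever $c_j\ne0$.

At each of the four roots of $h_0$ we have $f=O(\sigma^m)$, so every $c_j$ with $j<m/2$ vanishes there. It follows that $c_j=0$ for $0<j<m/2$, and that $c_0=h_0\,e$ for a constant unit vector $e$. The coefficient of $\sigma^{2m}$ shows that $c_m$ is also a constant unit vector.

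Put $\theta=e\cdot c_m\in[-1,1]$. Comparing coefficients of $\sigma^m$ gives
$$\|c_{m/2}\|^2=\tfrac12(h_++h_-)-2\theta h_0=\tfrac12(1-\theta)h_++\tfrac12(1+\theta)h_-.$$
Nonnegativity at $v=0$ forces $\theta=-1$. The right side is then $h_+$, which is negative for $v>11$. This is a contradiction. ∎

**Corollary 1.** $P_{n,3}$ has a semidefinite representation if and only if $n\le3$.

*Proof.* Theorem 1 covers $n\le3$. For $n\ge4$, a representation would give a factorization by Propositions 1 and 2. Restricting it to polynomials in the first four variables and to $S^3$ contradicts Theorem 2(a). ∎

## 5 The optimal order of accuracy

Define
$$q(n,b)=\begin{cases}2b&\text{if } n=1,\\1&\text{if } n\ge2,\ b=1,\\2&\text{if } 2\le b\le n,\\3&\text{if } n\ge4,\ b\ge n+1,\\4&\text{if } n\in\{2,3\},\ b\ge16.\end{cases}$$

**Theorem 3 (Order barriers).** Let $(n,b)$ be one of these pairs, and let $q=q(n,b)$.

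(a) Every instance satisfying Assumption 1 has, for small $r$, models of block order at most $b$ and tolerance $O(r^q)$ whose size does not depend on $r$.

(b) Consider Problem 2 with $d=q$. For every $N$ there is $c>0$ such that, for all $r\in(0,1]$, no model of size at most $N$ and block order at most $b$ has tolerance $cr^q$.

*Proof.* For (a), let $T_i(y,\cdot)$ be the Taylor polynomial of $g_i(y,\cdot)$ at $0$ of degree $q-1$. Its coefficients are affine in $y$, and $|g_i-T_i|\le Kr^q$ on $S_y\times r\mathbb B^n$ for some constant $K$. So
$$M=\{y\in S_y:\ \big(u\mapsto T_i(y,ru)\big)\in P_{n,q-1}\text{ for all } i\}\tag{5}$$
has tolerance $Kr^q$. It remains to represent $P_{n,q-1}$ with block order at most $b$.

For $n=1$, the Markov–Lukács theorem writes its elements as $(1+u)\sigma_1+(1-u)\sigma_2$, where $\sigma_1,\sigma_2$ are sums of squares of degree at most $2b-2$. In the other four cases we use, respectively, a scalar inequality, a second-order cone constraint, the S-lemma and Theorem 1.

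For (b), suppose that there are models $M$ as in the statement, with radii $r\le1$ and tolerances $\delta$, for which $\delta/r^q$ is arbitrarily small. We may assume $\delta\le\frac12$.

For $p\in P^\circ_{n,q}$, let $y(p)$ be the coefficient vector of $r^qp(\zeta/r)+\delta$. Then $y(p)\in F_r(\delta)\subseteq M$. For each $u\in\mathbb B^n$, the affine function $y\mapsto g(y,ru)+\delta$ is nonnegative on $M$, and its value at $y(p)$ is $r^qp(u)+2\delta$.

Proposition 1 therefore factors $p(u)+2\delta/r^q$ through a cone of type $(N,b)$. By Proposition 2, $P_{n,q}$ factors on $\mathbb B^n$ with block order $b$. In the first three cases this contradicts Proposition 3. In the last two it contradicts Theorem 2, after restriction to four or two variables. ∎

For $n\in\{2,3\}$ and $n+1\le b\le15$, the same proof gives (a) with $q=3$ and (b) with $q=4$. We do not determine the least block order at which the fourth order becomes available.

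Order three can be reached within the algorithm of [16], and without Assumption 1(b). The modification is the classical adjoint correction; see [21].

**Proposition 4.** Let Assumption 1(a) hold, and let $\hat\xi$ be the affine Taylor approximation of $\xi$ at $(\hat y,0)$. Solve $J_x^\top\mu_i=\nabla_xG_i$ at $(\hat y,0,\xi(\hat y,0))$, and put $\tilde G_i=G_i-\mu_i^\top L$. Then $\tilde G_i(y,\zeta,\hat\xi(y,\zeta))$ is quadratic. It differs from $g_i(y,\zeta)$ by $O(r^3)$ when $\|y-\hat y\|$ and $\|\zeta\|$ are $O(r)$.

*Proof.* We have $\tilde G_i(y,\zeta,\xi(y,\zeta))=g_i(y,\zeta)$. The gradient $\nabla_x\tilde G_i$ vanishes at the base point, so it is $O(r)$ on the segment from $\xi$ to $\hat\xi$. This segment has length $O(r^2)$. ∎

Replacing $G_i$ by $\tilde G_i$ thus gains one order, and the S-lemma still gives LMIs of order $n+1$.

The semidefinite barriers come from controls at which a constraint is insensitive to the uncertainty to first order. The next result makes this precise, using the Lagrangian technique of Helton and Nie [12].

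**Proposition 5.** Let Assumption 1 hold, and suppose that $\nabla_\zeta g_i(y,0)\ne0$ for all $i$ and all $y\in S_y$. Then for every $q$ there are bounded-size models with tolerance $O(r^q)$ as $r\to0$.

*Proof.* Let $\mathcal Q_k$ be the cone of polynomials $\sigma_0+(1-\|u\|^2)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares and both summands have degree at most $2k$. Choose $k\ge1$ with $2k\ge q$. In (5), use Taylor polynomials of degree $2k$ and the cone $\mathcal Q_k$. It suffices to show, for small $r$, that each of these polynomials lies in $\mathcal Q_k$ if it is nonnegative on the ball.

After scaling, such a polynomial $p$ has a linear part of norm one and higher coefficients $O(r)$. So it has a minimizer $u_0\in S^{n-1}$, with $\nabla p(u_0)=-2\lambda u_0$ and $\lambda=\frac12+O(r)$. With $z=u-u_0$, Taylor's formula gives
$$p(u)=p(u_0)+\lambda(1-\|u\|^2)+\lambda\|z\|^2+z^\top E(u)z,$$
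where $E$ has degree at most $2k-2$ and coefficients $O(r)$.

For each monomial $m$ of degree at most $2k-2$, we have $1\pm m\in\mathcal Q_{k-1}$. Indeed, write $m=m_1m_2$ with $\deg m_i\le k-1$. Then
$$2(1\pm m)=(m_1\pm m_2)^2+(1-m_1^2)+(1-m_2^2),$$
and $1-m_i^2\in\mathcal Q_{k-1}$ by telescoping over the variables of $m_i$. Consequently,
$$\tfrac12(z_i^2+z_j^2)\pm mz_iz_j=\tfrac14(1\pm m)(z_i+z_j)^2+\tfrac14(1\mp m)(z_i-z_j)^2\in\mathcal Q_k.$$
For small $r$, the term $\lambda\|z\|^2$ therefore absorbs all terms of $z^\top Ez$, and $p\in\mathcal Q_k$. ∎

## 6 Robust ACOPF on a star network

First-order insensitivity occurs naturally in power networks. If the net fluctuations sum to zero, the reference bus supplies only the change in losses, and near zero flow this change is of second order.

### 6.1 Formulation

Consider a reference bus joined to PV buses $k=1,\dots,J$. All voltage magnitudes are one, and line $k$ has admittance $\omega_k(1-\mathrm i)$ with $\omega_k>0$. The phase angles satisfy $|\theta_k|\le\pi/6$. The active power injected into line $k$ is $\omega_k(1-\cos\theta_k+\sin\theta_k)$ at bus $k$ and $\omega_k(1-\cos\theta_k-\sin\theta_k)$ at the reference bus. In rectangular voltage coordinates these are quadratic expressions.

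The net injection at bus $k$ is $\omega_k(y_k+a_k\cdot\zeta)$. Here $y_k$ is a control, and $a_k\in\mathbb R^n$ describes the exposure of the bus to the uncertain factors. A further control $\tau\in[-1,1]$ bounds the worst-case power at the reference bus, as in [16]. All other operating limits are slack by a fixed margin.

For small $y$ and $\zeta$, the power flow solution is unique and its Jacobian is nonsingular. Eliminating the angles gives the reduced constraint
$$g=\tau-\sum_k\omega_k\,\phi(y_k+a_k\cdot\zeta)\ge0,\tag{6}$$
where
$$\phi(s)=1-\sqrt{1+2s-s^2}=-s+s^2-s^3+O(s^4).$$
The function $\phi$ is convex, so the robust feasible set is convex. We use Definition 1 for (6), with the control box $|y_k|\le r$. This corresponds to one small control subset in [16, Algorithm 1].

### 6.2 The third-order barrier

**Theorem 4.** For $n=34$, there are data $(\omega_k,a_k)$, independent of $r$, with $\sum_k\omega_ka_k=0$ and the following properties.

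(a) There are bounded-size models with tolerance $O(r^3)$.

(b) For every $N$ there are $c,r_0>0$ such that, for $r\le r_0$, no model of size at most $N$ has tolerance $cr^3$.

*Proof.* We first construct the network. Identify $\mathbb R^{34}$ with $\mathbb R^4\oplus\operatorname{Sym}^2\mathbb R^4\oplus\operatorname{Sym}^3\mathbb R^4$, equipped with Frobenius norms. For $u=(u_1,u_2,u_3)$, define the cubic form
$$C(u)=\langle u_2,u_1\otimes u_1\rangle+\langle u_3,u_2\otimes u_1\rangle.$$
If the three components have norms $\alpha,\beta,\gamma$, then $C(u)\le\alpha\beta(\alpha+\gamma)$. On $\alpha^2+\beta^2+\gamma^2=1$, this bound has a unique nonnegative maximizer, whose entries are all positive. Fix these values. By the equality case of the Cauchy–Schwarz inequality, $C$ attains its maximum $C^*$ on $S^{33}$ exactly at the points
$$e(v)=(\alpha v,\ \beta v^{\otimes2},\ \gamma v^{\otimes3}),\qquad v\in S^3.$$

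Write $-C(u)=\sum_j(b_j\cdot u)^3$. For each $j$, introduce two buses with $(\omega,a)=(\frac16,2b_j)$ and $(\frac13,-b_j)$. Then add pairs of buses with data $(1,\pm a)$ to make the second moment a multiple of the identity. For some $\kappa>0$ we obtain
$$\sum_k\omega_ka_k=0,\qquad\sum_k\omega_k(a_k\cdot u)^2=\kappa\|u\|^2,\qquad\sum_k\omega_k(a_k\cdot u)^3=-C(u).$$
Consequently,
$$\sum_k\omega_k\phi(a_k\cdot\zeta)=\kappa\|\zeta\|^2+C(\zeta)+O(\|\zeta\|^4).\tag{7}$$

For (a), replace $\phi(s)$ by $-s+s^2$ in (6). The error is $O(r^3)$, and the robust constraint becomes the conic constraint
$$\tau\ge\sum_k\omega_k(y_k^2-y_k)+2r\Big\|\sum_k\omega_ky_ka_k\Big\|+\kappa r^2.$$

For (b), suppose that there are models $M$ of size at most $N$ with tolerance $o(r^3)$ along a sequence $r\to0$. Every polynomial $p$ of degree at most three on $\mathbb R^4$ can be written as
$$p(v)=p(0)-w_p\cdot e(v),$$
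with $w_p$ linear in $p$. Let $W$ be a box centered at zero that contains $w_p$ for all $p\in P^\circ_{4,3}$.

Fix $\varepsilon>0$. In a small neighborhood of $e(S^3)$, we have $w_p\cdot u\le p(0)+\varepsilon$ for all $p\in P^\circ_{4,3}$. On the rest of $S^{33}$, $C$ is bounded away from $C^*$. So there is $\eta\in(0,1]$ such that
$$C(u)+\eta\,w_p\cdot u\le C^*+\eta(p(0)+\varepsilon)\qquad\text{for all }u\in S^{33},\ p\in P^\circ_{4,3}.\tag{8}$$

Restrict $M$ to the controls
$$y_k=\frac{r^2}{2\kappa}\,a_k\cdot w,\qquad\tau=\kappa r^2+r^3\sigma,\qquad w\in W.$$
This gives a model $M'$ in the variables $(w,\sigma)$, with size bounded independently of $r$ and $\varepsilon$. By convexity of $\phi$, the worst case in (6) has the form $\zeta=ru$ with $u\in S^{33}$. For such $\zeta$, (7) gives, uniformly in $u$ and $w\in W$,
$$g=r^3\big(\sigma-w\cdot u-C(u)\big)+O(r^4).$$

For small enough $r$ in the sequence, two facts follow. First, for each $v\in S^3$ the affine function
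$$(w,\sigma)\mapsto\sigma-w\cdot e(v)-C^*+\eta\varepsilon$$
is nonnegative on $M'$. Second, by (8), $M'$ contains the point $\big(\eta w_p,\ C^*+\eta(p(0)+2\varepsilon)\big)$ for each $p\in P^\circ_{4,3}$. The value of the function at this point is $\eta(p(v)+3\varepsilon)$.

Proposition 1 now factors $p(v)+3\varepsilon$ through a cone whose type does not depend on $\varepsilon$. By Proposition 2, $P_{4,3}$ factors on $S^3$. This contradicts Theorem 2(a). ∎

The proof of (b) uses only controls $y=O(r^2)$, so it also applies to any small fixed control box around zero. On this network, the power at the reference bus is affine in the other voltages. Linearizing the rule at $y=0$, $\zeta=0$ therefore gives the constraint $\tau\ge-\sum_k\omega_ky_k$, whose tolerance is at least $\kappa r^2-O(r^3)$. Once again, exactly one order can be gained.

## 7 Conclusions and directions for future research

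Under Assumption 1 and with at least four uncertain parameters, bounded-size linear, second-order cone and semidefinite models have optimal worst-case orders one, two and three. The scheme of [16] has order two, and an adjoint correction raises it to three without enlarging its LMIs. With two or three uncertain parameters, the cubic S-lemma gives order four, which is again optimal.

The lower bounds come from compactness, so the constants $c$ are not explicit. They concern descriptions of the feasible set rather than the running time for one objective. They also leave aside the nonconvex equalities that [16] allows in its final reformulation. Some restriction of this kind is necessary, because quantifier elimination gives an exact polynomial description whose size does not depend on $r$.

Two questions remain open. The first is the least block order that represents the nonnegative cubics on the disc and on the three-dimensional ball. The second is the least number of uncertain factors for which a convex ACOPF instance has the third-order barrier; we made no attempt to reduce the number 34.
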